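# Moving least-square regression on arbitrary scattered designs: pointwise optimality on the line and its failure in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the moving least-square (MLS) method makes the best use of a given set of scattered sample points. For Hölder functions of order $s$ on $\mathbb R^n$ observed with Gaussian noise, we compare its worst-case error at a point with the minimax error for the same design and point. We prove that suitable weights bring the two within a constant factor on every unisolvent design if and only if $n=1$ or $s\le1$. In these cases an unweighted fit to the nearest neighbours suffices. If $n\ge2$ and $s>1$, there are $m$-point designs on which MLS loses a power of $m$. This holds for all nonnegative weights chosen independently of the responses, all penalties, and all polynomial degrees up to a power of $m$. The same loss occurs for kernel-norm and $l^q$-coefficient regularization ($1<q\le2$) with $C^\infty$ kernels, weights in $[0,1]$, and regularization parameters that decay at most polynomially. In every dimension, however, a nearest neighbour window keeps the loss bounded in mean square over the sample points.

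**MSC:** 62G08; 62C20; 65D10; 68Q32

**Keywords:** Moving least-square method; Scattered data; Minimax error; Christoffel function; Coefficient regularization

## 1 Introduction

The moving least-square (MLS) method was devised for data whose positions cannot be chosen, such as the heights from which a contour map is drawn [1, 2]. At each query point it fits a simple function to the nearby observations and reports the value of the fit there. Statisticians know it as local polynomial regression. Since its purpose is to cope with irregular positions, it is natural to ask whether it extracts all the information that those positions provide.

Let $x_1,\dots,x_m\in\mathbb R^n$ be a design, with repetitions allowed. We observe

$$y_i=f(x_i)+\varepsilon\xi_i,\qquad i=1,\dots,m, \tag{1.1}$$

where $\varepsilon>0$ and the $\xi_i$ are independent standard Gaussian variables. Let $\mathcal P_d$ be the polynomials of degree at most $d$. Given a point $x$ and weights $w_i\ge0$, typically $w_i=\Phi(x/\sigma,x_i/\sigma)$ with a window width $\sigma$, put

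$$\mathcal E_x(g)=\frac1m\sum_{i=1}^m w_i\big(g(x_i)-y_i\big)^2 .$$

The MLS estimate of $f(x)$ is $g_x(x)$, where

$$g_x=\arg\min_{g\in\mathcal P_d}\{\mathcal E_x(g)+\Omega(g)\}. \tag{1.2}$$

The classical method has the penalty $\Omega=0$. Tong and Wu [3] worked in the reproducing kernel Hilbert space of a Mercer kernel $K$:

$$g_x=\arg\min_{g\in\mathcal H_K}\{\mathcal E_x(g)+\lambda\|g\|_K^2\}. \tag{1.3}$$

Guo and Ye [4], whose paper is our starting point, used a sample dependent space and an $l^q$ penalty:

$$g_x=\sum_{j=1}^m\alpha_jK(\cdot,x_j),\qquad \alpha=\arg\min_{\alpha\in\mathbb R^m}\Big\{\mathcal E_x\Big(\sum_j\alpha_jK(\cdot,x_j)\Big)+\eta\sum_j|\alpha_j|^q\Big\}. \tag{1.4}$$

Most error bounds for MLS assume that the design is not too irregular. The learning rates in [3–5] need a lower bound on the mass of small balls. The optimality results in [6–8] are asymptotic and assume a regular design density. The approximation theory rests on quasi-uniformity [9], recently replaced by regular random sampling in [10]. Rates that adapt to an irregular design are known for Lipschitz functions [11, 12]. For higher smoothness on the line, they are known when the design density is regularly varying at the query point [13].

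For an arbitrary fixed design, Sacks and Ylvisaker [14] found the best linear estimate over the larger class in which only the Taylor remainder at $x$ is bounded. Donoho [15] showed that some linear estimate is nearly minimax over any convex class. Such estimates can be computed numerically, and have been proposed in place of local regression for discrete and multivariate designs [16]. To our knowledge it has not been decided, for smoothness $s>1$, whether MLS itself reaches this benchmark up to a constant.

We settle this question. On the line it does, for every smoothness and with no condition on spacing or density. In two or more dimensions it does not. The obstruction arises already for samples on two close parallel tracks, and no choice of nonnegative weights or polynomial penalty removes it.

Two earlier ideas enter the proofs. One is Jacobi's representation of a least-square fit as an average of interpolants; see [17]. The other is that the coefficients of an MLS estimate have the sign pattern of a polynomial, which was used on the line in [18].

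Section 2 states the results. Section 3 collects the estimates behind them, and Sect. 4 derives the results from these estimates. Section 5 lists open questions. The estimates are proved in three appendices.

## 2 Main results

Fix $s>0$ and let $k=\lceil s\rceil-1$. The Hölder class $\Sigma(s,L)$ consists of the functions $f\in C^k(\mathbb R^n)$ with

$$\|D^kf(u)-D^kf(v)\|\le L|u-v|^{s-k},\qquad u,v\in\mathbb R^n .$$

Its subset $\mathcal B(s,L)$ is defined by the further conditions $\sup\|D^jf\|\le L$ for $0\le j\le k$. For an estimate $T$ of $f(x)$ and a class $F$, put

$$e(T,x,F)=\sup_{f\in F}\big(\mathbb E|T-f(x)|^2\big)^{1/2},\qquad e^*(x,F)=\inf_Te(T,x,F).$$

The infimum runs over all measurable functions of the responses, with the design fixed. Positive constants $c,C$ depend only on $s$ and $n$ unless we indicate otherwise.

**Definition 2.1** A design is *unisolvent* if no nonzero element of $\mathcal P_k$ vanishes on it. The *nearest neighbour fit* $T_j(x)$ is the estimate (1.2) with $d=k$, $\Omega=0$, weight $1$ on the $j$ sample points nearest to $x$, and weight $0$ elsewhere. Ties are broken by index.

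**Definition 2.2** An *MLS-type rule of degree $d$* is a measurable function of the moments

$$\sum_{i=1}^m w_iy_iP(x_i),\qquad P\in\mathcal P_d .$$

The weights $w_i\ge0$ and the function may depend in any way on the design, $x$, $s$, $L$ and $\varepsilon$. The weights may not depend on the responses.

Up to an additive constant, the objective in (1.2) involves the responses only through these moments. So Definition 2.2 covers (1.2) with any penalty, convex or not, provided that ties are resolved using only the moments. It also allows the output to be projected onto an interval, as in [4].

**Theorem 2.1**

(a) *Let $n=1$ or $s\le1$. For every unisolvent design, every $x\in\mathbb R^n$ and all $L,\varepsilon>0$, there is a number $j$, independent of the responses, such that*

$$e\big(T_j(x),x,\Sigma(s,L)\big)\le C\,e^*\big(x,\Sigma(s,L)\big). \tag{2.1}$$

(b) *Let $n\ge2$, $s>1$ and $L=\varepsilon=1$. Put*

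$$t=\min\{s,2\},\qquad \gamma=\frac1{8s+4+2t},\qquad r=m^{-\gamma}.$$

*For every $m\ge m_0(s,n)$ there are a unisolvent design of $m$ points in the ball of radius $2$ and a sample point $x$ such that*

$$e^*\big(x,\Sigma(s,1)\big)\le Cr^t,\qquad e\big(T,x,\mathcal B(s,1)\big)\ge cr \tag{2.2}$$

*for every MLS-type rule $T$ of degree at most $r^{-1/3}$.*

*Consequently, MLS of a fixed degree can be made minimax over $\Sigma(s,L)$ up to a constant, at every point of every unisolvent design, if and only if $n=1$ or $s\le1$.*

Since $\mathcal B(s,1)\subset\Sigma(s,1)$, the loss in (b) is at least $cm^{\gamma(t-1)}$ on either class. For $s\le2$, the relation between the two errors in (2.2) is the worst possible.

**Corollary 2.1** *Let $s>1$ and $L=\varepsilon=1$. For every design and every $x$, some MLS-type rule $T$ of degree $0$ satisfies*

$$e\big(T,x,\mathcal B(s,1)\big)\le C\,e^*\big(x,\mathcal B(s,1)\big)^{1/s}.$$

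*If $n\ge2$ and $s\le2$, the exponent $1/s$ cannot be increased by allowing any fixed higher degree.*

Smooth kernels do not repair the failure.

**Theorem 2.2** *Let $n\ge2$, $s>1$, $\varepsilon=1$, $1<q\le2$ and $A>0$, and let $K$ be a $C^\infty$ Mercer kernel on $\mathbb R^n$. For $m\ge m_1(s,n,K,q,A)$, take the design and the point $x$ of Theorem 2.1(b). Let the weights lie in $[0,1]$, let $\lambda,\eta\ge m^{-A}$, and suppose that none of these depends on the responses. Then the estimates (1.3) and (1.4), with or without projection onto an interval, satisfy*

$$e\big(T,x,\mathcal B(s,1)\big)\ge cr .$$

The failure is nevertheless confined to few points. For a sample point $x_i$, put

$$\sigma_i=\sup\big\{\sigma>0:\ L^2\sigma^{2s}\,\#\{j:|x_j-x_i|<\sigma\}\le\varepsilon^2\big\}. \tag{2.3}$$

Let $\widehat T_i$ be the value at $x_i$ of the unweighted degree-$k$ fit to the samples in the open ball $B(x_i,\sigma_i)$. This value is unique because $x_i$ lies in the ball. The radius (2.3) is an empirical version of the spread function of [12].

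**Theorem 2.3** *Let $n\ge1$ and $s>0$, and write $\Sigma=\Sigma(s,L)$.*

(a) *For every design and all $L,\varepsilon>0$,*

$$\frac1m\sum_{i=1}^m\frac{e(\widehat T_i,x_i,\Sigma)^2}{e^*(x_i,\Sigma)^2}\le C .$$

(b) *Let $L=\varepsilon=1$, and let $x_1,\dots,x_m,x$ be drawn independently from any probability measure on $[0,1]^n$. Compute the radius (2.3) at $x$ from these $m+1$ points. Let $T$ be the value at $x$ of the degree-$k$ fit to the observed samples in that ball, or $0$ if this value is not unique. Then, for every $\tau\ge1$,*

$$\mathbb P\big\{e(T,x,\Sigma)>\tau\,e^*(x,\Sigma)\big\}\le C\big(\tau^{-2}+m^{-2s/(2s+n)}\big),$$

*where both errors are conditional on the inputs.*

*Remark 2.1* The number $j$ in (2.1) is explicit, and so is the order of the minimax error; see (3.2) and Propositions 3.3 and 3.4. Theorem 2.1(a) holds design by design. It therefore covers random inputs with any dependence and any marginal distributions, provided that (1.1) holds conditionally on them.

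## 3 Error analysis

This section states the estimates that we need. Their proofs are in the appendices.

Write $\mathbf f=(f(x_i))_{i=1}^m$ and $\mathbf y=(y_i)_{i=1}^m$. A vector $a\in\mathbb R^m$ defines the linear estimate $\langle a,\mathbf y\rangle$. Its squared error on $F$ is $b(a,F)^2+\varepsilon^2|a|^2$, where

$$b(a,F)=\sup_{f\in F}|f(x)-\langle a,\mathbf f\rangle|$$

is the bias. All our lower bounds come from the following form of the two-point and duality arguments of [15].

**Proposition 3.1** *Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal A\subset\mathbb R^m$. Let $T$ be a function of $\Pi\mathbf y$, and let $F=-F$.*

(i) *If $f\in F$ and $|\Pi\mathbf f|\le\varepsilon$, then $e(T,x,F)\ge|f(x)|/2$.*

(ii) *If $F$ is a compact convex subset of a finite-dimensional space of functions, then*

$$e(T,x,F)\ge\tfrac12\inf_{a\in\mathcal A}\{b(a,F)+\varepsilon|a|\}.$$

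### 3.1 The cases $n=1$ and $s\le1$

Let the design be unisolvent. Translate so that $x=0$, and order the points so that $|x_1|\le\dots\le|x_m|$. For $w\in[0,1]^m$, put

$$\|P\|_w^2=\sum_iw_iP(x_i)^2,\qquad h(w)=\min\{\|P\|_w^2:\ P\text{ monic of degree }k\}.$$

When $k=0$ this means $h(w)=\sum_iw_i$, in any dimension.

If $h(w)>0$, the classical degree-$k$ fit is unique. Let $a(w)$ be its coefficient vector, and let

$$\Lambda(w)=\max\{P(0)^2:\ P\in\mathcal P_k,\ \|P\|_w\le1\} \tag{3.1}$$

be the reciprocal of the Christoffel function at $0$.

Now let a window grow. Starting from $\sigma=0$ and $w=0$, increase $\sigma$. Whenever $\sigma$ reaches some $|x_i|$, pause and raise $w_i$ continuously from $0$ to $1$, one index at a time.

The function $h$ is continuous: on the line, its minimum may be restricted to the compact family of monic polynomials whose zeros lie in the convex hull of the design. Hence $L\sigma^{s-k}\sqrt{h(w)}$ increases continuously from $0$ to $\infty$. We stop at the first moment when

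$$L\sigma^{s-k}\sqrt{h(w)}=\varepsilon, \tag{3.2}$$

and call $(\sigma,w)$ the *balanced window*. It has $w_i=1$ for $|x_i|<\sigma$, $w_i=0$ for $|x_i|>\sigma$, and at most one fractional weight.

**Proposition 3.2** *Suppose that $w\in[0,1]^m$, $h(w)>0$, and $w_i=0$ whenever $|x_i|>\sigma$. Then*

$$|a(w)|^2\le\Lambda(w),\qquad b\big(a(w),\Sigma(s,L)\big)\le2L\sigma^{s-k}\sqrt{h(w)\Lambda(w)}.$$

The bias bound is the step that uses one-dimensionality. It involves neither the number of points in the window nor their spacing.

**Proposition 3.3** *For the balanced window, $e^*(0,\Sigma(s,L))\ge c\,\varepsilon\sqrt{\Lambda(w)}$.*

**Proposition 3.4** *For the balanced window, round the fractional weight, if there is one, down or up. One of the resulting nearest neighbour fits has error at most $11\varepsilon\sqrt{\Lambda(w)}$ on $\Sigma(s,L)$.*

### 3.2 The two-track design

Let $n\ge2$, $s>1$ and $\varepsilon=1$. Take $t$ and $r$ as in Theorem 2.1(b), with $m$ large. We write $(u,v)$ for the point $(u,v,0,\dots,0)$.

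Choose an even integer $N\in[r^{-3},2r^{-3}]$, and set

$$\Delta=\frac rN,\qquad \zeta=\frac{\Delta^s}N,\qquad u_j=\Big(j-\frac{N+1}2\Big)\Delta\quad(1\le j\le N).$$

The choice of $\gamma$ gives

$$\zeta\asymp r^{4s+3},\qquad \zeta\sqrt m\asymp r^{1-t}. \tag{3.3}$$

Given heights $v_j\in\{0,\zeta,\dots,(N-1)\zeta\}$, put $z_j=(u_j,v_j)$ and $z_j'=(u_j,v_j+\zeta)$. A polynomial $P$ *separates* the $j$th pair if $P(z_j)P(z_j')<0$.

**Proposition 3.5** *For large $m$, the heights can be chosen so that every polynomial of degree at most $r^{-1/3}$ separates at most $1/r$ pairs.*

Fix such heights. Let $D=\dim\mathcal P_k$, and fix a unisolvent set of $D$ *anchors* in $\{1\le|z|\le2\}$, independently of $m$. The design consists of:

- one sample at the query point $x=(0,r)$;
- $\mu=\lfloor(m-D-1)/(2N)\rfloor$ samples at each $z_j$ and at each $z_j'$;
- the remaining samples at the anchors, at least one at each.

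For weights $w\ge0$ and a degree $d$, let $\mathcal A_{w,d}$ be the space of vectors $a\in\mathbb R^m$ for which some $P\in\mathcal P_d$ satisfies $a_i=w_iP(x_i)$ at all samples other than the anchors. The coordinates at the anchors are unrestricted.

**Proposition 3.6** *For large $m$, this design has the following properties.*

(i) *$e^*(x,\Sigma(s,1))\le Cr^t$.*

(ii) *There is a finite-dimensional, compact, convex and symmetric set $F_0\subset\mathcal B(s,1)$ such that $b(a,F_0)+|a|\ge cr$ whenever $w\ge0$, $d\le r^{-1/3}$ and $a\in\mathcal A_{w,d}$.*

### 3.3 Leverages

Return to an arbitrary design in $\mathbb R^n$, with the radii (2.3). Put

$$\nu_i=\frac{\varepsilon^2}{L^2\sigma_i^{2s}},\qquad H_i=\max\Big\{P(x_i)^2:\ P\in\mathcal P_k,\ \sum_{|x_j-x_i|<\sigma_i}P(x_j)^2\le1\Big\}.$$

Thus $H_i$ is the leverage of $x_i$ in its own window. By (2.3), the open ball $B(x_i,\sigma_i)$ contains at most $\nu_i$ samples, and the closed ball contains at least $\nu_i$.

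**Proposition 3.7** *For every design, $\sum_iH_i\nu_i\le Cm$. If $L=\varepsilon=1$ and the design lies in $[0,1]^n$, then also $\sum_iH_i\le Cm^{n/(2s+n)}$.*

## 4 Proof of the main results

*Proof of Theorem 2.1* Part (a) follows from Propositions 3.3 and 3.4.

In part (b), the first inequality is Proposition 3.6(i). For the second, note that each moment in Definition 2.2 equals $\langle a,\mathbf y\rangle$ for some $a\in\mathcal A_{w,d}$. An MLS-type rule is therefore a function of the projection of $\mathbf y$ onto $\mathcal A_{w,d}$. Propositions 3.1(ii) and 3.6(ii) give

$$e(T,x,\mathcal B(s,1))\ge cr\quad\text{for every function }T\text{ of this projection}. \tag{4.1}$$

Since $r^{1-t}\to\infty$ and $r^{-1/3}\to\infty$, the final equivalence follows. □

*Proof of Corollary 2.1* Grow a window around $x$ as in Sect. 3.1 until $\sigma^{2s}\sum_iw_i=1$, and put $\sigma'=\min\{\sigma,1\}$. A smooth bump of height $c\sigma'^s$ supported in $B(x,\sigma')$ belongs to $\mathcal B(s,1)$ and has $|\mathbf f|\le1$. By Proposition 3.1(i),

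$$e^*(x,\mathcal B(s,1))\ge c\sigma'^s .$$

If $\sigma\le1$, the weighted mean of the responses has bias at most $\sigma$ and standard deviation at most $\sigma^s$. If $\sigma>1$, the rule $T=0$ has error at most $1$. In both cases the error is at most $2\sigma'$, which proves the inequality. The last assertion follows from (2.2) with $t=s$. □

*Proof of Theorem 2.2* We approximate $T$ by a rule covered by (4.1). Let $d$ be a fixed integer, chosen below. Constants $C_d$ may depend on $d,s,n,K,q$. Put $Y=1+\max_i|y_i|$.

For a smooth function $g$, let $g_i^\flat=g(x_i)$ if $x_i$ is an anchor. Otherwise let $g_i^\flat$ be the value at $x_i$ of the degree-$d$ Taylor polynomial of $g$ at $0$. All samples other than the anchors lie within distance $r$ of $0$, so

$$\Big|\frac1m\sum_iw_iy_i\big(g(x_i)-g_i^\flat\big)\Big|\le C_d\|g\|_{C^{d+1}(B(0,1))}\,Yr^{d+1}. \tag{4.2}$$

Moreover, $\sum_iw_iy_ig_i^\flat$ is a function of the projection of $\mathbf y$ onto $\mathcal A_{w,d}$.

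*The scheme (1.3).* Here $T=\frac1m\sum_iw_iy_ig(x_i)$, where

$$g=\Big(\frac1m\sum_iw_iK_{x_i}\otimes K_{x_i}+\lambda I\Big)^{-1}K_x,\qquad K_x=K(x,\cdot).$$

Thus $\|g\|_K\le\|K_x\|_K/\lambda$. For a $C^\infty$ kernel one has $\|g\|_{C^{d+1}(B(0,1))}\le C_d\|g\|_K$; see [19]. Replacing $g(x_i)$ by $g_i^\flat$ gives a rule $T'$ with

$$|T-T'|\le C_dm^AYr^{d+1}.$$

*The scheme (1.4).* The vector $\alpha$ minimizes

$$\alpha^\top G\alpha-2\langle\alpha,p\rangle+\eta\|\alpha\|_q^q,\qquad p_j=\frac1m\sum_iw_iy_iK(x_i,x_j),$$

where $G$ is positive semi-definite and does not depend on $\mathbf y$. Define $p'$ by making the same replacement for each function $g=K(\cdot,x_j)$. Let $\alpha'$ and $T'$ be the resulting minimizer and estimate.

We have $\|p\|_\infty,\|p'\|_\infty\le C_dY$. Comparing the objective with its value at $0$ gives

$$\|\alpha\|_\infty,\ \|\alpha'\|_\infty\le R:=(C_dm^{A+1}Y)^{1/(q-1)}.$$

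On $[-R,R]^m$ the penalty is strongly convex with modulus $\eta q(q-1)R^{q-2}$. Hence

$$|\alpha-\alpha'|\le C_dm^AR^{2-q}|p-p'| .$$

By (4.2) and the Cauchy–Schwarz inequality,

$$|T-T'|\le C_d\,(m^{A+1}Y)^{1/(q-1)}\,r^{d+1}.$$

*Conclusion.* For $f\in\mathcal B(s,1)$, each fixed moment of $Y$ is $O(m)$. In both cases, therefore,

$$(\mathbb E|T-T'|^2)^{1/2}\le C_d\,m^{1+(A+1)/(q-1)}\,r^{d+1}.$$

Since $r=m^{-\gamma}$, we can fix $d$ so that this is at most $r^2$ for large $m$. Projection onto an interval does not increase $|T-T'|$. Applying (4.1) to $T'$ completes the proof. □

*Proof of Theorem 2.3* (a) A smooth bump of height $cL\sigma_i^s$ supported in $B(x_i,\sigma_i)$ belongs to $\Sigma$ and has $|\mathbf f|\le\varepsilon$. By Proposition 3.1(i),

$$e^*(x_i,\Sigma)^2\ge c\,\varepsilon^2/\nu_i. \tag{4.3}$$

The coefficient vector $a$ of $\widehat T_i$ is a row of an orthogonal projection matrix, so $|a|^2=H_i$. The rule is exact on $\mathcal P_k$. Subtracting the Taylor polynomial of $f$ at $x_i$ gives

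$$b(a,\Sigma)\le|a|\sqrt{\nu_i}\,L\sigma_i^s=\varepsilon|a| .$$

Thus $e(\widehat T_i,x_i,\Sigma)^2\le2\varepsilon^2H_i$. Now apply (4.3) and Proposition 3.7.

(b) Let $H$ and $\nu$ be the quantities attached to $x$ in the design of $m+1$ points. By exchangeability and Proposition 3.7,

$$\mathbb E(H\nu)\le C,\qquad \mathbb EH\le Cm^{-2s/(2s+n)}.$$

Suppose that $H\le1/2$. By the leave-one-out formula, $T$ is obtained from the row of the projection matrix by deleting its diagonal entry and dividing by $1-H$. This rule is exact on $\mathcal P_k$, and

$$|a|^2=H/(1-H)\le2H .$$

As in (a), $e(T,x,\Sigma)^2\le4H$. The bound (4.3) remains valid when the observation at $x$ is missing. So the squared ratio of the two errors is at most $CH\nu$. Markov's inequality, applied to $H\nu$ and to $H$, finishes the proof. □

## 5 Conclusion and further discussion

On the line, a plain nearest neighbour polynomial fit is minimax up to a constant at every point of every unisolvent design. In higher dimensions it remains so on average over the sample points. At an individual point, when $s>1$, polynomial MLS can lose a power of the sample size however its nonnegative weights and its penalty are chosen from the design.

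The two-track design shows the reason. The slope across the tracks must be estimated by averaging many short differences. The coefficients of an MLS estimate have the signs of one polynomial, and that polynomial can separate only a few of the pairs.

Several questions remain open. The exponent $\gamma$ has not been optimized, and the best exponent in Corollary 2.1 is not determined for $s>2$. Theorem 2.2 does not cover $q=1$ or kernels of finite smoothness. Our lower bounds also do not cover weights that depend on the responses.

## Appendix 1: Estimates on the line

*Proof of Proposition 3.1* (i) Let $\varphi_\pm$ be the densities of $\Pi\mathbf y$ on $\mathcal A$ under $\pm f$. Their means are at distance at most $2\varepsilon$, so

$$\int\min(\varphi_+,\varphi_-)\ge2\,\mathbb P(\xi_1>1)>\tfrac14 .$$

Since $(T-f(x))^2+(T+f(x))^2\ge2f(x)^2$, the average of the two risks is at least $f(x)^2/4$.

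(ii) Let $\theta$ be the infimum. The set

$$\Gamma=\{(f(x),\Pi\mathbf f+\varepsilon z):\ f\in F,\ z\in\mathcal A,\ |z|\le1\}$$

is compact, convex and symmetric. If $(\theta,0)\notin\Gamma$, separation gives $\kappa\in\mathbb R$ and $a\in\mathcal A$ with

$$\kappa\theta>\sup_{f\in F}\{\kappa f(x)-\langle a,\mathbf f\rangle\}+\varepsilon|a|\ge0 .$$

Then $\kappa>0$, and dividing by $\kappa$ contradicts the definition of $\theta$. So some $f\in F$ has $f(x)=\theta$ and $|\Pi\mathbf f|\le\varepsilon$. Now apply (i). □

For a set $S$ of indices, let $V(S)$ be the Vandermonde determinant of its points and let $w_S=\prod_{i\in S}w_i$. We take $V(S)=1$ when $|S|\le1$. Put

$$Z_j=\sum_{|S|=j}w_SV(S)^2,\qquad \widetilde Z_k=\sum_{|S|=k}w_SV(S)^2\prod_{i\in S}x_i^2 .$$

By the Cauchy–Binet formula, these are the Gram determinants of $1,\dots,u^{j-1}$ and of $u,\dots,u^k$. Hence, when $h(w)>0$,

$$h(w)=\frac{Z_{k+1}}{Z_k},\qquad \Lambda(w)=\frac{\widetilde Z_k}{Z_{k+1}}. \tag{A.1}$$

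Cauchy–Binet and Cramer's rule also give *Jacobi's formula* [17]: the weighted least-square polynomial of degree at most $j-1$ is the average of the interpolants on the sets $S$ of size $j$, taken with probabilities $w_SV(S)^2/Z_j$. For $k=0$, these statements hold in any dimension.

Let $p_0,\dots,p_k$ be the monic orthogonal polynomials for $\|\cdot\|_w$, and put $h_j=\|p_j\|_w^2$, so that $h_k=h(w)$. Put

$$Q(u)=\sum_{j=0}^k\frac{p_j(0)p_j(u)}{h_j}.$$

Then $a(w)_i=w_iQ(x_i)$ and $Q(0)=\|Q\|_w^2=\Lambda(w)$.

*Proof of Proposition 3.2* Since $w_i\le1$, we have $|a(w)|^2\le\|Q\|_w^2=\Lambda(w)$.

Put $B=L\sigma^{s-k}$. If $k=0$, the bias is at most $B$ and $h(w)\Lambda(w)=1$, so the claim holds.

Let $k\ge1$. The fit reproduces $\mathcal P_k$, so we may subtract from $f$ its degree-$k$ Taylor polynomial at $0$. Then $|f^{(k)}|\le B$ on $[-\sigma,\sigma]$. Every divided difference of order $k$ in that interval is thus at most $B$ in absolute value.

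Write the degree-$k$ fit to $\mathbf f$ as $g+\beta p_k$, where $g$ is the fit of degree $k-1$. The interpolant on a set $S$ of $k$ nodes has error at most $B\prod_{i\in S}|x_i|$ at $0$. Jacobi's formula, the Cauchy–Schwarz inequality and (A.1) give

$$|f(0)-g(0)|\le B\sqrt{\widetilde Z_k/Z_k}=B\sqrt{h(w)\Lambda(w)} .$$

By Jacobi's formula for $k+1$ nodes, the leading coefficient $\beta$ is an average of divided differences of order $k$. Hence $|\beta|\le B$. Finally, $p_k(0)^2\le h(w)\Lambda(w)$ by (3.1). Adding the two contributions proves the bound. □

*Proof of Proposition 3.3* Put $P=Q/\sqrt{\Lambda(w)}$, so that $\|P\|_w=1$ and $P(0)=\sqrt{\Lambda(w)}$.

The zeros of $p_j$ lie in $[-\sigma,\sigma]$, so $|p_j|\le(2\sigma)^j$ there. Testing the definition of $h_k$ with $u^{k-j}p_j(u)$ gives $h_k\le\sigma^{2(k-j)}h_j$. By the Cauchy–Schwarz inequality and (3.2), for $|u|\le\sigma$,

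$$\varepsilon|P(u)|\le\varepsilon\Big(\sum_{j=0}^k\frac{p_j(u)^2}{h_j}\Big)^{1/2}\le\frac{2^{k+1}\varepsilon\sigma^k}{\sqrt{h_k}}=2^{k+1}L\sigma^s .$$

When $k=0$, this bound holds in any dimension.

Let $\chi$ be smooth and supported in the open unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. By scaling and the equivalence of norms on $\mathcal P_k$, the function

$$f(u)=c\,\varepsilon P(u)\chi(u/\sigma)$$

belongs to $\Sigma(s,L)$ for a small $c\le1$. It vanishes at every sample whose weight is less than $1$. Therefore $|\mathbf f|\le\varepsilon\|P\|_w=\varepsilon$. Apply Proposition 3.1(i) with $\mathcal A=\mathbb R^m$. □

*Proof of Proposition 3.4* Write $E=\varepsilon\sqrt{\Lambda(w)}$, and omit the class from the notation for the bias. By Proposition 3.2 and (3.2),

$$b(a(w))\le2E,\qquad \varepsilon|a(w)|\le E .$$

This suffices if no weight is fractional. Otherwise let $0<w_j<1$, let $w^0$ and $w^1$ be the two roundings, and put

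$$\theta=Z_{k+1}(w^0)/Z_{k+1}(w)\in[0,1].$$

If $\theta>0$, then $\Lambda(w^0)\le\Lambda(w)/\theta$ by (A.1), and $h(w^0)\le h(w)$. Proposition 3.2 gives

$$b(a(w^0))\le2E/\sqrt\theta,\qquad \varepsilon|a(w^0)|\le E/\sqrt\theta. \tag{A.2}$$

For $\theta\ge1/2$, the weights $w^0$ thus give error at most $\sqrt{10}\,E$.

Suppose that $\theta<1/2$. Split Jacobi's formula according to whether $j\in S$:

$$a(w)=\theta\,a(w^0)+(1-\theta)a',\qquad a(w^1)=\theta_1a(w^0)+(1-\theta_1)a'.$$

Here $\theta_1=Z_{k+1}(w^0)/Z_{k+1}(w^1)\le\theta$. The conditional average $a'$ over the sets containing $j$ does not depend on $w_j>0$. If $\theta=0$, the terms with $a(w^0)$ are absent.

By (A.2), $\theta\,b(a(w^0))\le2E$. The first identity then gives $b(a')\le8E$, and the second gives $b(a(w^1))\le10E$. Also $\Lambda(w^1)\le\Lambda(w)$, so $\varepsilon|a(w^1)|\le E$. The weights $w^1$ give error at most $11E$. □

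## Appendix 2: Estimates for the two-track design

*Proof of Proposition 3.5* Put $d=\lfloor r^{-1/3}\rfloor$, $D'=(d+1)(d+2)/2$ and $J=\lceil1/r\rceil$. Only the restriction of a polynomial to the plane matters, and these restrictions form a space of dimension $D'$.

Let $F(p,D')$ be the largest number of sign vectors in $\{-,0,+\}^p$ produced by $p$ linear forms on $\mathbb R^{D'}$. A new form splits a sign class only if that class meets its kernel, and it splits the class into at most three. Hence

$$F(p,D')\le F(p-1,D')+2F(p-1,D'-1),$$

and induction gives $F(p,D')\le(2p+1)^{D'}$. So $\mathcal P_d$ produces at most $N^{3D'}$ sign vectors on the $N(N+1)$ points $(u_j,i\zeta)$, $0\le i\le N$.

Choose the heights independently and uniformly. For a fixed polynomial $P$, the function $P(u_j,\cdot)$ has at most $d$ strict sign changes. The $j$th pair is therefore separated with probability at most $d/N$. For large $m$, the probability that at least $J$ pairs are separated is at most

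$$\binom NJ\Big(\frac dN\Big)^J\le\Big(\frac{\mathrm e\,d}J\Big)^J\le\mathrm e^{-J}.$$

This event depends on $P$ only through its sign vector. Since $3D'\log N=O(r^{-2/3}\log(1/r))=o(J)$, the union bound over sign vectors is less than $1$. Hence some choice of heights has at most $J-1\le1/r$ separated pairs for every $P\in\mathcal P_d$. □

*Proof of Proposition 3.6* (i) Let $\bar y_j$ and $\bar y_j'$ be the mean responses at $z_j$ and $z_j'$. Put

$$T_0=\frac1N\sum_{j=1}^N\Big(\bar y_j+\frac r\zeta(\bar y_j'-\bar y_j)\Big).$$

Since $N\mu\asymp m$, relation (3.3) gives

$$\operatorname{Var}T_0\le Cr^2/(\zeta^2m)\le Cr^{2t}.$$

Let $\mathcal R(g)=g(x)-\mathbb E_gT_0$, which is linear in $g$. Suppose that $\nabla g$ and its $(t-1)$-Hölder seminorm are bounded by $C$ on the unit ball. We have $\sum_ju_j=0$, $|u_j|\le r/2$ and $0\le v_j\le\Delta^s\le r^t$. Taylor's formula gives

$$\frac1N\sum_jg(z_j)=g(0)+O(r^t),\qquad \frac{g(z_j')-g(z_j)}\zeta=\partial_vg(0)+O(r^{t-1}),$$

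and $g(x)=g(0)+r\,\partial_vg(0)+O(r^t)$. Hence $|\mathcal R(g)|\le Cr^t$.

Let $I$ be interpolation by $\mathcal P_k$ at the anchors. For $f\in\Sigma(s,1)$, the function $f-If$ satisfies the preceding bounds. Indeed, it is unchanged when we subtract from $f$ its Taylor polynomial at $0$, and the remainder has bounded $C^s$ norm on the ball of radius $2$.

Interpolate one response from each anchor to obtain a polynomial $I\mathbf y$, and put $T=T_0+\mathcal R(I\mathbf y)$. Its bias is $|\mathcal R(f-If)|\le Cr^t$. The correction adds variance $O(r^{2t})$, because $\mathcal R$ is $O(r^t)$ on each of the $D$ fixed Lagrange polynomials. This proves (i).

(ii) Let $\psi$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. Put $\psi_j(u)=\psi((u-u_j)/\Delta)$. These functions have disjoint supports, and they vanish at $u=0$ because $N$ is even.

Let $\chi$ be smooth, supported in the open unit ball of $\mathbb R^n$, and equal to $1$ on the ball of radius $1/2$. Let $F_0$ consist of the functions

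$$c_0\,\chi\cdot\Big[\kappa_0\Big(v-\sum_jv_j\psi_j(u)\Big)+\Delta^s\sum_j\kappa_j\psi_j(u)\Big],\qquad |\kappa_0|,\dots,|\kappa_N|\le1,$$

where $u,v$ are the first two coordinates. Since $|v_j|\le\Delta^s$, both sums have bounded $C^s$ norm. So $F_0\subset\mathcal B(s,1)$ for a small $c_0=c_0(s,n)$. Every function in $F_0$ vanishes at the anchors.

Let $a\in\mathcal A_{w,d}$ correspond to the polynomial $P$. Write $a_x$ for its coordinate at $x$. Write $\beta_j$ and $\beta_j'$ for the sums of its coordinates at $z_j$ and at $z_j'$. Maximizing over the parameters $\kappa_j$ gives

$$\frac{b(a,F_0)}{c_0}=\Big|r(1-a_x)-\zeta\sum_j\beta_j'\Big|+\Delta^s\sum_j|\beta_j+\beta_j'|. \tag{B.1}$$

If $P$ does not separate the $j$th pair, then $\beta_j\beta_j'\ge0$, because the weights are nonnegative. In that case $|\beta_j'|\le|\beta_j+\beta_j'|$.

The separated pairs number at most $1/r$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{\mu/r}\,|a|$ to $\sum_j|\beta_j'|$. Since $\zeta\le\Delta^s$, identity (B.1) yields

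$$r\le\frac{b(a,F_0)}{c_0}+\big(r+\zeta\sqrt{\mu/r}\big)|a| .$$

Finally, $\mu\le m/N\le mr^3$. By (3.3),

$$\zeta\sqrt{\mu/r}\le r\,\zeta\sqrt m\le Cr^{2-t}\le C .$$

Thus $r\le C\,(b(a,F_0)+|a|)$. □

## Appendix 3: Estimates for the leverages

*Proof of Proposition 3.7* Give the index $i$ the level $l\in\mathbb Z$ for which $2^{-l}\le\sigma_i<2^{1-l}$. For each $l$, partition $\mathbb R^n$ into cubes of side $2^{-l}/(2\sqrt n)$. A *group* is the set of all indices of level $l$ whose points lie in one such cube, provided that this set is nonempty.

For a group $G$ of level $l$, put $\nu_G=\varepsilon^2L^{-2}2^{2sl}$. Then $\nu_i\le\nu_G\le4^s\nu_i$ for $i\in G$.

The window of each $i\in G$ contains all the points of $G$. Removing points from a window can only increase a leverage, so $H_i$ is at most the leverage of $x_i$ within $G$. The leverages within $G$ sum to the rank of the evaluation map on $\mathcal P_k$. Hence

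$$\sum_{i\in G}H_i\le\dim\mathcal P_k. \tag{C.1}$$

For each group, choose a closed ball of radius $2^{1-l}$ centred at one of its points. It contains at least $4^{-s}\nu_G$ samples. Go through the balls in order of increasing radius, and keep each one that is disjoint from all those already kept. The kept groups satisfy $\sum\nu_G\le4^sm$.

Every ball of level $l$ meets a kept ball of some level $l'\ge l$. A given kept ball of level $l'$ meets at most $C$ balls of each level $l\le l'$. Since $\sum_{l\le l'}2^{2sl}\le C2^{2sl'}$, we obtain

$$\sum_G\nu_G\le Cm, \tag{C.2}$$

where the sum runs over all groups. Together with (C.1), this proves the first assertion.

Now let $L=\varepsilon=1$, and let the design lie in $[0,1]^n$. Then $\sigma_i\le1$, so all levels are nonnegative. There are at most $C2^{ln}$ groups of level $l$. Hence at most $Cm^{n/(2s+n)}$ groups have $2^l\le m^{1/(2s+n)}$.

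Every other group has $\nu_G>m^{2s/(2s+n)}$. By (C.2), these also number at most $Cm^{n/(2s+n)}$. The second assertion follows from (C.1). □
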